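# A self-consistent Cramér-Rao bound for synchronization of rotations on arbitrary graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intrinsic Cramér-Rao bounds (CRB's) tie the accuracy of rotation synchronization to effective resistances in the measurement graph. They are derived for unbiased estimators at large signal-to-noise ratio (SNR), and they do not say what curvature does on a large graph at fixed noise. This paper addresses that question for $\mathrm{SO}(n)$, $n\ge3$, on any finite connected graph, under additive Gaussian noise of standard deviation at most 1 per entry. A log-determinant program, known in physics as the spherical model, defines a metric $d$ on the nodes. This metric is determined by effective resistances in a network whose conductances are damped by $d$ itself. We prove that no estimator has squared correlation above $e^{-\alpha d_{oz}}$ with any function of the relative rotation of two nodes $o$ and $z$. The constants are absolute. Conversely, once the SNR is multiplied by $C_n\log^2M$, where $M$ is essentially the total SNR, the minimax risk is at most a constant times $\min(1,d_{oz})$. As consequences, information decays exponentially on graphs of quadratic growth at every positive noise level, and the CRB between two nodes can tend to zero while their relative rotation cannot be estimated at all.

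**Keywords:** Cramér-Rao bounds, curvature, synchronization of rotations, effective resistance, graph Laplacian, minimax risk, spherical model.

## I. INTRODUCTION

In synchronization of rotations, each node $i$ of a finite connected graph $(V,E)$ carries an unknown rotation $R_i\in\mathrm{SO}(n)$. Each edge $e=(i,j)$, oriented arbitrarily, provides a measurement

$$H_e=R_iR_j^\top+\sigma_eN_e,\tag{1}$$

where the entries of the matrices $N_e$ are independent standard Gaussians. Parallel edges are allowed. Throughout, $n\ge3$ and $0<\sigma_e\le1$.

The goal is to estimate the relative rotation $R_oR_z^\top$ of two distinct nodes. This also covers problems with anchors, since known nodes can be merged into a single node $z$ with $R_z=I$. We write

$$\mathrm{risk}_{oz}(\sigma)=\inf_{\hat R}\ \sup_{R}\ \mathbb E\,\mathrm{dist}^2\big(\hat R(H),R_oR_z^\top\big),$$

where dist is the geodesic distance induced by the Frobenius norm.

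Give edge $e$ the conductance $c_e=\sigma_e^{-2}$. Let $L$ be the resulting Laplacian and $\Omega_{oz}$ the effective resistance between $o$ and $z$. Building on Smith's intrinsic CRB [2], Boumal [1] studies model (1) for $n=3$. At large SNR, he bounds the variance of unbiased estimators below by $3\Omega_{oz}$, up to curvature terms of order $\Omega_{oz}^2$; see also [3]. Smith left the significance of curvature terms open. It is pointed out in [1] that the usual criterion for neglecting them becomes too restrictive as the number of nodes grows. What one would like is a bound that holds at fixed noise, with constants independent of the graph, and that shows when the CRB stops describing the problem.

The bound we prove involves the matrix

$$X=\arg\max\big\{\tau\log\det X-\mathrm{trace}(LX)\ :\ X\succ0,\ X_{ii}=1\text{ for all }i\big\},\qquad d_{ij}=-\log X_{ij}.\tag{2}$$

Here $\tau$ is a small absolute constant. We take $\tau=10^{-18}$ and make no attempt to optimize it. The function $d$ is a metric, and it solves a self-consistent equation:

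$$e^{2d_{oz}}=1+\tau\,\Omega_{oz}(w),\qquad w_e=c_e\,e^{-d_{iz}-d_{jz}}\quad\text{for }e=(i,j),\tag{3}$$

where $\Omega_{oz}(w)$ is the effective resistance for the conductances $w$. In words, a measurement carries information about $o$ only to the extent that its own endpoints can be synchronized with $z$. On a fixed graph with vanishing noise, $d_{oz}\sim\tau\Omega_{oz}/2$. On a large graph, $d_{oz}$ can be large while $\Omega_{oz}$ is small.

The main result is Theorem 4. Under the uniform prior, for every square-integrable $g$,

$$\mathrm{Var}\ \mathbb E\big[g(R_oR_z^\top)\mid H\big]\ \le\ e^{-\alpha d_{oz}}\ \mathrm{Var}\ g(R_oR_z^\top),$$

with an absolute constant $\alpha>0$. Theorem 6 is a converse. With $M=2+\sum_ec_e$ and $\Lambda\ge C\log^2M$, the two theorems give

$$\mathrm{risk}_{oz}(\sigma)\ge c\,\min(1,d_{oz}),\qquad \mathrm{risk}_{oz}\big(\sigma/\sqrt\Lambda\big)\le C\min(1,d_{oz}).\tag{4}$$

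In both inequalities $d$ is computed at noise $\sigma$. Here and below, $c$ and $C$ without subscripts denote positive constants that depend at most on $n$. Thus one convex program determines the minimax risk on every graph, up to constants and a factor $\log^2M$ in the SNR. The lower bound contains no logarithm.

Earlier impossibility results for general graphs compare synchronization with percolation [4], [5]. They give nothing once most edges are individually informative and the graph percolates, as on a planar grid at low noise. On $\mathbb Z^k$, Abbe et al. [6] proved that recovery is possible at low noise for $k\ge3$, and impossible for $\mathrm{SO}(2)$ when $k=2$; see also [7]. Guarantees for maximum likelihood and its relaxations are known for complete and Erdős–Rényi graphs [8], [9], [10], and for general graphs in terms of a spectral gap [11]. For the XY ferromagnet on graphs with short cycle bases, a bound in terms of effective resistance appears in [12].

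The idea that non-commutativity weakens the coupling of rotations over long distances is due to Polyakov [13]. His prediction of exponential decay for the planar $O(N)$ ferromagnet, $N\ge3$, was recently proved [14], [15]. Those works treat a different model on the square lattice, and we do not use them. The matrix $X$ is the two-point function of the spherical model [16] with one constraint per site, which is the $N\to\infty$ limit of the $O(N)$ ferromagnet [17]. Theorem 4 therefore says that, on every graph and after a constant change of coupling, non-abelian synchronization is no more ordered than the spherical model.

The proof rests on a relative of the van Trees inequality [18]. In it, the Fisher information of each edge is multiplied by the accuracy with which a new function of the rotations can be estimated. That accuracy obeys an inequality of the same kind, so the bound can be iterated.

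Section II collects properties of $X$. Section III proves the basic inequality, and Section IV iterates it. Section V proves the converse, using an analysis of maximum likelihood given in the Appendix. Section VI treats two examples. We use Thomson's, Dirichlet's and Rayleigh's principles for electrical networks [19] freely. For $e=(i,j)$ and a function $\phi$ on $V$, we write $\nabla_e\phi=\phi_i-\phi_j$.

## II. SELF-CONSISTENT RESISTANCES

The objective in (2) is strictly concave and tends to $-\infty$ at singular matrices, and the feasible set is bounded. There is thus a unique maximizer. It is characterized by

$$S:=\tau X^{-1}=L+\text{a diagonal matrix}.\tag{5}$$

For a disconnected graph, $X$ is block diagonal over the components.

A *field* is a vector $\mu=Xa$ with $a\ge0$ and $a\ne0$. For fields $\mu=Xa$ and $\nu=Xb$, put $\langle\mu,\nu\rangle=a^\top Xb$. The $i$th column $X_i$ of $X$ is a field, and $\langle X_i,\nu\rangle=\nu_i$.

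**Lemma 1.** *On a connected graph with positive conductances, the following hold.*

*(a) $X_{ik}\ge X_{ij}X_{jk}>0$. Hence $d$ is a metric, and fields satisfy $\mu_i\ge X_{ij}\mu_j$ and $\mu_i\nu_i\le\langle\mu,\nu\rangle$.*

*(b) Let $m=X_z$ and $c^m_e=c_em_im_j$. Then $m_o^{-2}=1+\tau\,\Omega_{oz}(c^m)$ for all $o\neq z$. This is (3).*

*(c) For fields $\mu,\nu$, the function $\phi=\min\big(1,(\mu/\nu-1)_+\big)$ satisfies $\sum_ec_e\nu_i\nu_j(\nabla_e\phi)^2\le\tau\langle\mu,\nu\rangle$.*

*If moreover $c_e\ge1$ for all $e$, then:*

*(d) $X_{ij}\ge1/2$ on every edge, so a field changes by at most a factor 2 along an edge.*

*(e) $\Omega_{oz}\le4d_{oz}/\tau$.*

*Proof:* The matrix $S$ is positive definite with nonpositive off-diagonal entries. Hence its principal submatrices have nonnegative inverses, and $S^{-1}$ is entrywise positive by connectedness. If $S^{(j)}$ denotes $S$ without row and column $j$, the Schur complement formula gives

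$$\tau\,\big(S^{(j)}\big)^{-1}_{ik}=X_{ik}-X_{ij}X_{jk}.\tag{6}$$

This proves the first claim of (a), and $\mu_i\ge X_{ij}\mu_j$ follows by linearity. Then $\langle\mu,\nu\rangle=\sum_xa_x\nu_x\ge\sum_xa_xX_{xi}\nu_i=\mu_i\nu_i$.

For (b), note that $(Sm)_i=0$ for $i\ne z$. So $\mathrm{diag}(m)\,S^{(z)}\,\mathrm{diag}(m)$ is the Laplacian of $c^m$ grounded at $z$. The diagonal of its inverse consists of the effective resistances to $z$, and (6) gives (b).

If $o$ and $z$ are adjacent and $c\ge1$, then $\Omega_{oz}(c^m)\le1/m_o$. So (b) gives $1-m_o^2\le\tau m_o$, which implies (d).

For (c), let $h=\mu/\nu$ and consider the flow

$$J_e=c_e(\mu_i\nu_j-\mu_j\nu_i)=c_e\nu_i\nu_j\nabla_eh.$$

By (5), its net outflow at $i$ is $\tau(a_i\nu_i-b_i\mu_i)$. As $0\le\phi\le1$, this gives $\sum_eJ_e\nabla_e\phi\le\tau\langle\mu,\nu\rangle$. Also $\nabla_eh\,\nabla_e\phi\ge(\nabla_e\phi)^2$, and (c) follows.

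For (e), take $\mu=X_o$ and $\nu=X_z$. Then $I=J/(\tau X_{oz})$ is a unit flow from $o$ to $z$, and

$$J_e=2c_e\sqrt{\mu_i\nu_i\mu_j\nu_j}\ \sinh\big(\tfrac12\nabla_e\log h\big).$$

By (a), $\mu_i\nu_i\le X_{oz}$ at every node. By (d), $|\nabla_e\log h|\le\log4$. Thus $I_e$ has the sign of $\nabla_e\log h$, and $|I_e|\le2c_e|\nabla_e\log h|/\tau$. Thomson's principle yields

$$\Omega_{oz}\le\sum_e\frac{I_e^2}{c_e}\le\frac2\tau\sum_eI_e\nabla_e\log h=\frac2\tau\log\frac{h_o}{h_z}=\frac{4d_{oz}}\tau.\qquad\blacksquare$$

## III. A CRAMÉR-RAO INEQUALITY THAT CAN BE ITERATED

In this section and the next, the $R_i$ are independent and Haar distributed. An *estimand* is a pair $(f,P)$, where $P\subset V$ and $f$ is a polynomial in the entries of $(R_x)_{x\in P}$. It takes values in a Euclidean space and satisfies $\mathbb E\|f\|^2\le1$.

For a vector $r$ of positive noise variances, used in (1) in place of the $\sigma_e^2$, define

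$$Q_r(f)=\mathbb E\,\big\|\mathbb E[f\mid H]\big\|^2\in[0,1].$$

Let $F(H)=\mathbb E[f\mid H]$, and let $\partial_eF$ be its gradient with respect to $H_e$. The function $F$ is smooth with bounded derivatives. If $p$ is the density of $H$, both $p$ and $pF$ solve the heat equation $\partial/\partial r_e=\frac12\Delta_{H_e}$. Differentiating $Q_r(f)=\int\|pF\|^2/p$ and integrating by parts gives the standard identity (compare [20])

$$\frac{\partial}{\partial r_e}Q_r(f)=-\mathbb E\|\partial_eF\|^2.\tag{7}$$

In particular, reducing the noise increases $Q_r(f)$.

For $B\subset V$ and $U\in\mathrm{SO}(n)$, let $\pi_B(U)f$ be obtained from $f$ by replacing $R_x$ with $R_xU$ for all $x\in B$. This is a unitary representation of $\mathrm{SO}(n)$. We call $B$ *charged* for $f$ if $\int\pi_B(U)f\,dU=0$.

Given $A\subset P$, we say that $(f',P')$ *descends from $(f,P)$ through $A$* if $P'\supset P$ and the following holds: whenever $A\subset B\subset P$ and $B$ is charged for $f$, the set $B\cup(P'\setminus P)$ is charged for $f'$.

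Descent is transitive in the following sense, which is immediate from the definition. Suppose that $(f',P')$ descends from $(f,P)$ through $A$, and that $(f'',P'')$ descends from $(f',P')$ through a subset of $A\cup(P'\setminus P)$. Then $(f'',P'')$ descends from $(f,P)$ through $A$.

Below, an edge is identified with its pair of endpoints when convenient.

**Lemma 2.** *Let $(f,P)$ be an estimand and let $A\subset P$ be charged. For each edge $e$ there is an estimand $(f_e,P\cup e)$ with the following properties.*

*(a) If $e\cap P=\emptyset$, then $e$ is charged for $f_e$, and $(f_e,P\cup e)$ descends from $(f,P)$ through $A$.*

*(b) Let $\phi$ equal 1 on $A$ and 0 on $P\setminus A$. Let $0<r'\le r$, with $r'_e<r_e$ wherever $\nabla_e\phi\ne0$. Put*

$$\mathcal F=\sum_{e:\ \nabla_e\phi\ne0}\frac{(\nabla_e\phi)^2}{r_e-r'_e}\ Q_{r'}(f_e).$$

*Then, for all $\lambda>0$,*

$$Q_r(f)\le e^{-2\lambda}Q_{r'}(f)+\tfrac\lambda2\big(1-e^{-2\lambda}\big)\mathcal F.\tag{8}$$

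*In particular, $Q_r(f)\le1-1/(2+\mathcal F)$.*

*Proof:* Let $(E_a)$ be a Frobenius-orthonormal basis of $\mathfrak{so}(n)$. Put $D_A^a=\frac d{dt}\pi_A(e^{tE_a})|_{t=0}$ and $\Delta_A=-\sum_a(D_A^a)^2$.

The operator $\Delta_A$ is the Casimir operator of $\pi_A$. On an irreducible component with highest weight $(p_k)$, it acts as the scalar $\frac12\sum_kp_k(p_k+n-2k)$. This is at least $(n-1)/2\ge1$ unless the component is trivial. Since $A$ is charged, $f$ has no trivial component. So $u=\Delta_A^{-1}f$ is a well-defined polynomial that depends only on the nodes in $P$. For $e=(i,j)$, set

$$f_e=\sum_a(D_A^au)\otimes R_iE_aR_j^\top.\tag{9}$$

The matrices $R_iE_aR_j^\top$ are orthonormal, so

$$\mathbb E\|f_e\|^2=\sum_a\mathbb E\|D_A^au\|^2=\mathbb E\langle u,f\rangle\le1.$$

(a) If $e\cap P=\emptyset$, then $\pi_e(U)$ acts on (9) only by replacing $E_a$ with $UE_aU^\top$ in the second factor. The average of $UE_aU^\top$ is central in $\mathfrak{so}(n)$, hence zero, because $n\ge3$. So $e$ is charged.

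Now let $A\subset B\subset P$. The operator $\pi_B(U)$ commutes with $\Delta_A$, and it conjugates the derivative along $E_a$ into the derivative along $UE_aU^\top$. Since (9) does not depend on the orthonormal basis, $\pi_{B\cup e}(U)f_e=(\pi_B(U)f)_e$. Averaging over $U$ shows that $B\cup e$ is charged if $B$ is.

(b) Let $D_\phi^a=\sum_x\phi_xD^a_{\{x\}}$. This vector field is skew-adjoint for the Haar measure. It agrees with $D_A^a$ on functions of the nodes in $P$, so $f=-\sum_aD^a_\phi D^a_Au$. Moreover,

$$D^a_\phi(R_iR_j^\top)=(\nabla_e\phi)\,R_iE_aR_j^\top.$$

Fix any noise vector and let $\bar F(R)=\mathbb E[F(H)\mid R]$. Integration by parts and the chain rule give

$$Q(f)=\mathbb E\langle\bar F,f\rangle=\sum_a\mathbb E\langle D_\phi^a\bar F,D_A^au\rangle=\sum_e(\nabla_e\phi)\ \mathbb E\langle\partial_eF(H),f_e(R)\rangle.$$

Because $\partial_eF$ is a function of $H$, we may replace $f_e$ with $\mathbb E[f_e\mid H]$. Hence

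$$Q(f)\le\sum_e|\nabla_e\phi|\,\big(\mathbb E\|\partial_eF\|^2\big)^{1/2}\,Q(f_e)^{1/2}.$$

Apply this at $r(s)=r+s(r'-r)$ for $0\le s\le1$, and write $q(s)=Q_{r(s)}(f)$. We have $Q_{r(s)}(f_e)\le Q_{r'}(f_e)$. Together with (7) and $2xy\le x^2+y^2$, this gives

$$2\lambda q(s)\le q'(s)+\lambda^2\mathcal F.$$

Integration gives (8). The right side of (8) is at most $1-2\lambda+\lambda^2(2+\mathcal F)$, and $\lambda=1/(2+\mathcal F)$ gives the last claim. ■

If we bound $Q_{r'}(f_e)$ by 1 and optimize over $\phi$, we obtain a Bayesian CRB of order $\min(1,\Omega_{oz})$. Non-commutativity enters through part (a). It makes the pair $e$ charged, so that Lemma 2 applies to $f_e$ in turn.

## IV. THE LOWER BOUND

We apply Lemma 2 repeatedly. The function $\phi$ will vary only on an interface between two fields, one generated by the charged set and one by the remaining nodes of $P$. Each application gains a constant factor, moves the interface outward, and spends a little of the noise. When the new edge $e$ lies where both fields are weak, we first run the whole procedure on $e$ itself, and then resume.

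To keep track of the noise, associate with a function $\omega\ge0$ on $V$ the variances

$$r(\omega)_e=\frac{\sigma_e^2}{1+\omega_i},\qquad e=(i,j),$$

and abbreviate $Q_{r(\omega)}$ to $Q_\omega$. Then $Q_\omega$ increases with $\omega$, and $Q_0$ refers to model (1). The matrix $X$ is always computed from the original conductances. Put $\theta=18^{-3}$.

**Lemma 3.** *Let $(f,P)$ be an estimand and let $A\subset P$ be charged. Let $\mu,\nu$ be fields, let $0\le\omega\le\nu$, and let $k\ge0$ be an integer. Assume*

$$\mu\ge4\text{ on }A,\qquad\nu\ge4\text{ on }P\setminus A,\qquad\langle\mu,\nu\rangle\le18^{-k}.\tag{10}$$

*Then there are an estimand $(f',P')$ descending from $(f,P)$ through $A$, and a field $\mu'\ge\mu$, such that*

$$\mu'\ge4\text{ on }P'\setminus P,\qquad\langle\mu',\nu\rangle\le1,\qquad Q_{\omega+\mu}(f)\le\theta^k\,Q_{\omega+\mu'}(f').$$

*Proof:* We use induction on $|V\setminus P|$ and, for fixed $|V\setminus P|$, on $k$. Call $(f',P',\mu')$ an *outcome* if it has all the stated properties except possibly the last inequality. For $k=0$, the triple $(f,P,\mu)$ is an outcome and proves the claim. Let $k\ge1$.

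*The interface.* Put $\tilde\nu=18^k\nu$ and $h=\mu/\tilde\nu$. By (10) and Lemma 1(a), $\mu_x\tilde\nu_x\le1$ at every node. Thus $h\ge16$ on $A$ and $h\le1/16$ on $P\setminus A$. The function $\phi=\min(1,(h-1)_+)$ therefore equals 1 on $A$ and 0 on $P\setminus A$.

Let $e=(i,j)$ be an edge with $\nabla_e\phi\neq0$. By Lemma 1(d), $h$ changes by at most a factor 4 along $e$. So $1/4<h<8$ at both endpoints, and in particular $e\cap P=\emptyset$. With $\delta_e=\tilde\nu_i$, and using $\mu_i\tilde\nu_i\le1$, we get

$$\delta_e/4<\mu_i<8\delta_e,\qquad\omega_i\le\delta_e<2,\qquad\mu_i<3.$$

It follows that

$$r(\omega+\mu)_e-r(\omega+2\mu)_e=\frac{\sigma_e^2\,\mu_i}{(1+\omega_i+\mu_i)(1+\omega_i+2\mu_i)}\ge\frac{\sigma_e^2\delta_e}{216}.$$

Inequality (8) with $\lambda=5$ gives

$$Q_{\omega+\mu}(f)\le e^{-10}\,Q_{\omega+2\mu}(f)+540\sum_e\frac{c_e(\nabla_e\phi)^2}{\delta_e}\,Q_{\omega+2\mu}(f_e),\tag{11}$$

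where the sum is over the edges with $\nabla_e\phi\ne0$. Lemma 1(c), applied to $\mu$ and $\tilde\nu$, and Lemma 1(d) give

$$\sum_ec_e\,\delta_e^2\,(\nabla_e\phi)^2\le2\tau.\tag{12}$$

*The first term of (11).* The hypotheses hold with $(2\mu,k-1)$ in place of $(\mu,k)$. By induction, $Q_{\omega+2\mu}(f)\le\theta^{k-1}Q_{\omega+\mu'}(f')$ for some outcome.

*The term of edge $e$.* We claim that there are an estimand $(g,P_g)$ descending from $(f_e,P\cup e)$ through $e$, and a field $\gamma$, such that

$$\gamma\ge4\text{ on }P_g\setminus P,\qquad\langle\gamma,\tilde\nu\rangle\le16,\qquad Q_{\omega+2\mu}(f_e)\le(2448\,\delta_e)^3\,Q_{\omega+2\mu+\gamma}(g).\tag{13}$$

Note that $8X_i\ge4$ at both endpoints of $e$. If $136\,\delta_e>1$, take $(g,P_g)=(f_e,P\cup e)$ and $\gamma=8X_i$. Then $\langle\gamma,\tilde\nu\rangle=8\delta_e\le16$, and (13) holds by monotonicity.

Otherwise, let $k_e\ge0$ be the largest integer with $136\,\delta_e\le18^{-k_e}$. Then $\theta^{k_e}\le(2448\,\delta_e)^3$. Apply the induction hypothesis to $(f_e,P\cup e)$, with charged set $e$, integer $k_e$, and

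$$\mu^e=8X_i,\qquad\nu^e=2\mu+\tilde\nu,\qquad\omega^e=\omega+2\mu.$$

This is legitimate: $P\cup e$ is larger than $P$, we have $\nu^e\ge4$ on $P$ and $\omega^e\le\nu^e$, and

$$\langle\mu^e,\nu^e\rangle=8(2\mu_i+\delta_e)\le136\,\delta_e.$$

We obtain $(g,P_g)$ and a field $\gamma\ge\mu^e$ with $\gamma\ge4$ on $P_g\setminus P$ and $\langle\gamma,\tilde\nu\rangle\le\langle\gamma,\nu^e\rangle\le1$. Since $Q_{\omega^e}(f_e)\le Q_{\omega^e+\mu^e}(f_e)$, the claim (13) follows.

By transitivity, $(g,P_g)$ descends from $(f,P)$ through $A$. So $A_g=A\cup(P_g\setminus P)$ is charged for $g$. The field $2\mu+\gamma$ is at least 4 on $A_g$, the field $\nu$ is at least 4 on $P_g\setminus A_g=P\setminus A$, and

$$\langle2\mu+\gamma,\nu\rangle\le(2+16)\,18^{-k}=18^{-(k-1)}.$$

Apply the induction hypothesis to $(g,P_g)$, with charged set $A_g$, fields $2\mu+\gamma$ and $\nu$, the function $\omega$, and the integer $k-1$. It gives

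$$Q_{\omega+2\mu+\gamma}(g)\le\theta^{k-1}Q_{\omega+\mu'}(f').$$

By transitivity again, $(f',P',\mu')$ is an outcome for the original data.

*Conclusion.* Among the finitely many outcomes found, choose one that maximizes $Q_{\omega+\mu'}(f')$. By (11), (12) and (13),

$$Q_{\omega+\mu}(f)\le\big(e^{-10}+1080\cdot2448^3\,\tau\big)\,\theta^{k-1}\,Q_{\omega+\mu'}(f').$$

For $\tau=10^{-18}$, the bracket is less than $10^{-4}<\theta$. ■

**Theorem 4** (self-consistent CRB). *There is an absolute constant $\alpha\in(0,1]$ with the following property. Consider model (1) on a finite connected graph, with $n\ge3$, all $\sigma_e\le1$, and independent Haar rotations. For all nodes $o\ne z$ and all $g\in L^2(\mathrm{SO}(n))$,*

$$\mathrm{Var}\ \mathbb E\big[g(R_oR_z^\top)\mid H\big]\le e^{-\alpha d_{oz}}\ \mathrm{Var}\ g(R_oR_z^\top).\tag{14}$$

*Consequently, $\mathrm{risk}_{oz}(\sigma)\ge n\,(1-e^{-\alpha d_{oz}})$.*

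*Proof:* We first record a consequence of Lemma 3. If $A$ is charged, the first two conditions in (10) hold, and $0\le\omega\le\nu$, then

$$Q_\omega(f)\le\big(18\,\langle\mu,\nu\rangle\big)^3.\tag{15}$$

This is trivial if $\langle\mu,\nu\rangle>1$. Otherwise, apply Lemma 3 with the largest admissible $k$.

By density, we may assume that $g$ is a polynomial with mean 0 and variance 1. Let $f=g(R_oR_z^\top)$, $P=\{o,z\}$ and $A=\{o\}$. Then $A$ is charged. Write $m=X_z$, so that $m_o=e^{-d_{oz}}$.

Suppose first that $m_o\le1/5000$. Apply (15) with $\mu=4X_o$, $\nu=4X_z$ and $\omega=0$. This gives $Q_0(f)\le(288\,m_o)^3\le m_o$, which implies (14).

Suppose now that $m_o>1/5000$. In the rest of this proof, $C$ denotes absolute constants. Let $\phi$ be the voltage for the conductances $c^m$, with $\phi_o=1$ and $\phi_z=0$. By Lemma 1(b),

$$\sum_ec_em_im_j(\nabla_e\phi)^2=\frac{\tau}{m_o^{-2}-1}\le\frac{\tau}{2d_{oz}}.$$

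Put $\nu=4(X_o+X_z)$. By Lemma 1(a), $4m\le\nu\le Cm$. Also $\nu\le8$, so $r(0)_e-r(\nu)_e\ge\frac49\sigma_e^2m_i$.

We claim that $Q_\nu(f_e)\le Cm_i^3$ for every edge $e=(i,j)$. If $e\cap P=\emptyset$, this is (15) for $(f_e,P\cup e)$, with charged set $e$, $\mu=8X_i$ and $\omega=\nu$. If $e$ meets $P$, then $m_i\ge10^{-4}$ by Lemma 1(d), and the claim follows from $Q_\nu(f_e)\le1$.

Apply Lemma 2(b) with $r=r(0)$ and $r'=r(\nu)$. We have

$$\mathcal F\le C\sum_ec_em_i^2(\nabla_e\phi)^2\le\frac C{d_{oz}}.$$

Since $d_{oz}\le\log5000$, also $2+\mathcal F\le C/d_{oz}$. Hence $Q_0(f)\le1-d_{oz}/C\le e^{-d_{oz}/C}$, which proves (14).

Finally, the entries of $R_oR_z^\top$ are centered and their variances sum to $n$. By (14), every estimator has Bayes squared Frobenius error at least $n(1-e^{-\alpha d_{oz}})$. Geodesic distance dominates Frobenius distance, and worst-case risk dominates Bayes risk. ■

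The proof uses only two facts about the group: its Casimir operator has a gap, and its Lie algebra has trivial center. So (14) holds for every compact connected semisimple group of orthogonal matrices, with $\tau$ and $\alpha$ depending on the group.

## V. ATTAINABILITY

Fix $z$ and a threshold $\rho$. As long as some node has effective resistance greater than $\rho$ to $z$ in the current graph, delete one such node and keep the connected component of $z$. Let $K$ be the graph that remains. Superscripts $K$ refer to quantities computed in $K$, and we set $X^K_{oz}=0$ for $o\notin K$. The next lemma shows that this pruning hardly changes $X_z$.

**Lemma 5.** *For every node $o$, we have $X_{oz}\le X^K_{oz}+\frac2\tau Me^{-\tau\rho/4}$.*

*Proof:* We need two facts about (2). Both hold for arbitrary conductances.

The first is a Lipschitz bound. Let $X$ and $X'$ correspond to conductances $c$ and $c'$ on the same nodes, and put

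$$\kappa=\big\|X^{-1/2}(X-X')X'^{-1/2}\big\|_F.$$

Both matrices have unit diagonal, so every entry of $X-X'$ is at most $\kappa$ in absolute value. By (5),

$$\tau\kappa^2=\tau\,\mathrm{trace}\big((X'^{-1}-X^{-1})(X-X')\big)=\mathrm{trace}\big((L'-L)(X-X')\big)\le2\kappa\sum_e|c_e-c'_e|.$$

Therefore

$$\max_{i,j}|X_{ij}-X'_{ij}|\le\frac2\tau\sum_e|c_e-c'_e|.\tag{16}$$

The second is a comparison principle. On a connected graph, let $u>0$ satisfy $u_z=1$ and $u_i^{-2}\ge1+\tau\Omega_{iz}(c^u)$ for all $i\ne z$. Then $u\le m:=X_z$. Indeed, suppose that $t=\max_iu_i/m_i$ exceeds 1 and is attained at $i$. Rayleigh's principle gives $\Omega_{iz}(c^u)\ge t^{-2}\Omega_{iz}(c^m)$. With Lemma 1(b), we get

$$t^{-2}m_i^{-2}\ge1+t^{-2}(m_i^{-2}-1),$$

that is, $t\le1$. This is a contradiction.

Now consider the deletion of one node $x$, and let $m$ be the column $X_z$ for the current graph. By Lemma 1(e), $m_x\le\varepsilon:=e^{-\tau\rho/4}$. Form an auxiliary network $c'$ by removing $x$ and replacing each edge $e=\{x,y\}$, $y\ne z$, with an edge $\{z,y\}$ of conductance $c_em_x$.

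The network $c'$ is connected, and $(c')^m$ is the network $c^m$ with $x$ shorted to $z$. Shorting lowers resistances. So the comparison principle shows that, away from $x$, the vector $m$ is at most the column $X_z$ of $c'$. By (16), removing the replacement edges changes that column by at most $\frac2\tau\varepsilon\sum_{e\ni x}c_e$. This quantity also exceeds $m_x$.

Thus deleting $x$ lowers each entry of $X_z$ by at most $\frac2\tau\varepsilon\sum_{e\ni x}c_e$. Each edge is charged for at most one deletion, so summing proves the lemma. ■

**Theorem 6** (attainability). *There is a constant $C$, depending only on $n\ge3$, with the following property. Let $d$ and $M=2+\sum_ec_e$ be computed from noise levels $\sigma_e\le1$ on a finite connected graph. Suppose the measurements (1) are made with variances $\sigma_e^2/\Lambda$, where $\Lambda\ge C\log^2M$. Then, for each node $z$, maximum likelihood on a suitable subgraph gives estimators $\hat R_{oz}$ such that*

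$$\sup_R\ \mathbb E\,\mathrm{dist}^2\big(\hat R_{oz},R_oR_z^\top\big)\le\frac{C\,d_{oz}}{\Lambda}$$

*for all $o\neq z$ with $d_{oz}\le\log M$.*

*Proof:* Take $\rho=\frac4\tau\log(2M^4/\tau)$, so that $1\le\rho\le C\log M$ and the error term in Lemma 5 equals $M^{-3}$.

If $d_{oz}\le\log M$, then $X^K_{oz}\ge(1-M^{-2})X_{oz}$. Hence $o\in K$ and $d^K_{oz}\le d_{oz}+2M^{-2}$. By Lemma 1(e), $d_{oz}\ge\tau\Omega_{oz}/4\ge\tau/(4M)$. Lemma 1(e), applied in $K$, now gives $\Omega^K_{oz}\le Cd_{oz}$.

The rotations $R_iR_z^\top$ form a problem anchored at $z$. At the reduced noise level, all resistances to $z$ in $K$ and all edge variances are at most $\rho/\Lambda$, and $K$ has at most $M$ edges. So Proposition 8 in the Appendix applies. It bounds the risk by

$$C\big(\Omega^K_{oz}/\Lambda+e^{-c\Lambda/\rho}\big).$$

If the constant in the condition on $\Lambda$ is large enough, the second term is at most $C/(M\Lambda)\le Cd_{oz}/\Lambda$. ■

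Since $\log M\ge1$ and $\mathrm{SO}(n)$ is bounded, Theorems 4 and 6 imply (4).

## VI. EXAMPLES

Upper bounds on $X$ come from test functions. Let $m=X_z$, and let $\phi$ satisfy $\phi_x=1$ and $\phi_z=0$. Lemma 1(b) and Dirichlet's principle give

$$\tau m_x^2\le\sum_ec_em_im_j(\nabla_e\phi)^2.\tag{17}$$

### A. Graphs of quadratic growth

Let $|i-j|$ denote graph distance.

**Corollary 7.** *Suppose that every ball of radius $t\ge1$ contains at most $\beta t^2$ edges, and that $\sigma_e=\sigma\le1$ for all $e$. Let $\ell=\lceil e^{C\beta/\sigma^2}\rceil$, with $C$ a large absolute constant. Then, for $n\ge3$,*

$$\mathrm{Var}\ \mathbb E\big[g(R_oR_z^\top)\mid H\big]\le2^{-\alpha\lfloor|o-z|/\ell\rfloor}\ \mathrm{Var}\ g(R_oR_z^\top).$$

*Proof:* For a node $x$ with $|x-z|\ge\ell$, take

$$\phi_y=\Big(1-\frac{\log(1+|x-y|)}{\log(1+\ell)}\Big)_+.$$

Summing over dyadic annuli gives $\sum_ec_e(\nabla_e\phi)^2\le C'\beta/(\sigma^2\log(1+\ell))$ for an absolute $C'$. This is at most $\tau/4$ if $C$ is large. By (17),

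$$m_x\le\tfrac12\max_{|y-x|\le\ell}m_y.\tag{18}$$

Iterating gives $m_o\le2^{-\lfloor|o-z|/\ell\rfloor}$, and Theorem 4 concludes. ■

This covers all finite connected subgraphs of $\mathbb Z^2$, with a length $\ell$ that does not depend on the subgraph. On a square grid the CRB grows only like $\sigma^2\log|o-z|$. In fact, beyond the length $\ell$, information is lost exponentially fast, however small the noise.

### B. A vanishing CRB with no information

Fix $\sigma\in(0,1]$. Take $k$ copies of the grid $\{0,\dots,k\}^2$. Identify their lower left corners into one node $o$, and their upper right corners into one node $z$. The copies act in parallel, so $\Omega_{oz}=O(\sigma^2\log k/k)$. For $n=3$ with anchor $z$, the bound of [1, eq. (75)] at node $o$ therefore tends to zero as $k\to\infty$, curvature terms included.

Let $\ell$ be the length in Corollary 7 for $\mathbb Z^2$. Inequality (18) holds at every node at distance more than $\ell$ from $\{o,z\}$. Consider the $2k^2$ edges that join coordinate sum $k$ to coordinate sum $k+1$. At their endpoints, iteration gives $m\le2^{-\lfloor(k-2)/\ell\rfloor}$. Taking for $\phi$ the indicator of the side of $o$ in (17), we get

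$$X_{oz}^2\le\frac{2k^2}{\tau\sigma^2}\ 4^{-\lfloor(k-2)/\ell\rfloor}.$$

By Theorem 4, the correlation of any estimator with $R_oR_z^\top$ tends to zero exponentially in $k$. The CRB at $o$ misses this because it counts the Fisher information of edges whose endpoints cannot themselves be synchronized. Equation (3) discounts exactly those edges.

## VII. CONCLUSIONS

For synchronization on $\mathrm{SO}(n)$, $n\ge3$, with Gaussian noise levels at most 1, the effective resistance in the CRB should be replaced by the self-consistent metric $d$. The resulting lower bound holds for all estimators on all finite connected graphs, with absolute constants. It is attained once the SNR is raised by a factor of order $\log^2M$.

Several points remain open. We have not proved that a constant factor can replace $\log^2M$ in Theorem 6. The constants $\tau$ and $\alpha$ are far from sharp. If some $\sigma_e$ exceed 1, Theorem 4 still holds by (7) with those values replaced by 1, but we have no converse in that regime. Finally, the proof of Theorem 4 breaks down for $\mathrm{SO}(2)$, at Lemma 2(a).

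## APPENDIX: MAXIMUM LIKELIHOOD WHEN ALL RESISTANCES ARE SMALL

We use the following concentration inequality. Let $\xi$ be a standard Gaussian vector, and let $Y(\xi)$ be a Lipschitz function with values in the symmetric $q\times q$ matrices. If $\sum_k(\partial_kY)^2\preceq vI$ almost everywhere, then

$$\mathbb P\big(\|Y-\mathbb EY\|_{\rm op}\ge t\big)\le2q\,e^{-2t^2/(\pi^2v)}.\tag{19}$$

It follows from two standard facts, with $\xi'$ an independent copy of $\xi$. The first is the Maurey–Pisier inequality [21]: for convex $\Psi$,

$$\mathbb E\Psi(Y-\mathbb EY)\le\mathbb E\Psi\Big(\frac\pi2\sum_k\xi'_k\partial_kY(\xi)\Big).$$

The second is the bound $\mathbb E\,\mathrm{trace}\exp(\sum_k\xi_k'B_k)\le q\exp(\frac12\|\sum_kB_k^2\|_{\rm op})$ for fixed symmetric $B_k$ [22].

**Proposition 8.** *Consider model (1) on a connected graph with $R_z=I$ known. Suppose that $\Omega_{iz}\le\rho$ for all nodes, $\sigma_e^2\le\rho$ for all edges, and $\rho\log(2|E|)\le c$, with $c$ small enough. Then the maximum likelihood estimator satisfies, for all $i$ and all true rotations,*

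$$\mathbb E\,\mathrm{dist}^2(\hat R_i,R_i)\le C\big(\Omega_{iz}+e^{-c/\rho}\big).$$

*Proof:* By invariance, assume $R_i=I$ for all $i$, and let $\xi=(N_e)_e$. The estimator maximizes

$$\mathcal L(U)=\sum_ec_e\,\mathrm{trace}\,\eta_e,\qquad\eta_e=U_i^\top H_eU_j,\qquad U_z=I.$$

On the reversed edge we set $H_{(j,i)}=H_{(i,j)}^\top$. Sums over $\vec e$ run over both orientations. Norms of $n\times n$ matrices are Frobenius norms.

Let $W_e$ be the skew-symmetric part of $\eta_e$. The point $U$ is critical exactly when

$$\sum_{\vec e=(i,\cdot)}c_eW_e=0\tag{20}$$

at every node $i\ne z$. By antisymmetry, (20) then also holds at $z$.

Write $\mathcal E(a)=\sum_ec_e\|\nabla_ea\|^2$. Let $\mathcal D$ be the space of maps $a:V\to\mathbb R^n$ with $a_z=0$, equipped with the inner product associated with $\mathcal E$. Define a symmetric operator $\mathbb W$ on $\mathcal D$ by

$$\mathcal E(a,\mathbb Wb)=\sum_{\vec e=(i,j)}c_e\,a_i^\top W_eb_j.$$

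Put $s_0=1/20$. Call $U$ *good* if it is critical and

$$s(\xi,U):=\max\Big(\max_i\|U_i-I\|,\ \max_e\|\sigma_eN_e\|,\ \|\mathbb W\|_{\rm op}\Big)<s_0.$$

*Step 1: a good point is the estimator.* This is a dual certificate argument, as in [8]. At a good point, $\|\eta_e-I\|\le3s_0$. For rotations $T_i$ with $T_z=I$,

$$\mathcal L(U)-\mathcal L(UT)=\frac12\sum_ec_e\,\mathrm{trace}\big((\nabla_eT)^\top\eta_e\,\nabla_eT\big)-\frac12\sum_{\vec e}c_e\,\mathrm{trace}(T_i^\top W_eT_j).$$

By (20), we may replace $T$ with $T-I$ in the last sum. Working column by column, we get

$$\mathcal L(U)-\mathcal L(UT)\ge\tfrac25\,\mathcal E(T).\tag{21}$$

So a good point is the unique maximizer, and it is nondegenerate. By the implicit function theorem, it exists on an open set of $\xi$ and depends smoothly on $\xi$ there.

*Step 2: derivatives.* Let $U$ and $U'=UT$ be good for $\xi$ and $\xi'$. Adding the two inequalities (21) gives

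$$\tfrac45\mathcal E(T)\le\sum_ec_e\big\langle H_e-H'_e,\ U_iU_j^\top-U_i'U_j'^\top\big\rangle\le\|\xi-\xi'\|\sqrt{\mathcal E(T)}.$$

Differentiate in a direction $\zeta$ of the noise, and write $\dot U_i=U_i\psi_i$ with $\psi_i$ skew-symmetric. Then

$$\mathcal E(\psi)\le2\|\zeta\|^2,\qquad\|\psi_i\|^2\le2\,\Omega_{iz}\|\zeta\|^2.\tag{22}$$

We claim that, at a good point,

$$\sum_k(\partial_k\mathbb W)^2\preceq C\rho\,I.\tag{23}$$

For $\vec e=(i,j)$, we have $\dot W_e=y_e+[W_e,\psi_i]$, where $y_e$ is the skew-symmetric part of $\sigma_eU_i^\top\zeta_eU_j+\eta_e(\psi_j-\psi_i)$. By (22), $\sum_{\vec e}c_e\|y_e\|^2\le C\|\zeta\|^2$. Since $\dot W$ also satisfies (20),

$$\mathcal E(a,\dot{\mathbb W}b)=\sum_{\vec e}c_e\,a_i^\top y_e(b_j-b_i)+\sum_{\vec e}c_e\,a_i^\top[W_e,\psi_i](b_j-b_i).\tag{24}$$

Fix $b$, and let $a$ be a standard Gaussian vector of $\mathcal D$. The $n$ coordinates of $a$ are independent. Their covariance $\Gamma$ is the inverse of the Laplacian grounded at $z$, so $\Gamma_{ii}=\Omega_{iz}\le\rho$. The quantity $\sum_k\mathcal E(\partial_k\mathbb W\,b)$ is the expectation over $a$ of the squared norm of (24), viewed as a linear functional of $\zeta$. We must bound it by $C\rho\,\mathcal E(b)$.

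The first sum in (24) has squared norm at most $C\sum_{\vec e}c_e\|a_i\|^2\|b_j-b_i\|^2$. Its expectation is at most $C\rho\,\mathcal E(b)$.

Written in coordinates, the second sum consists of at most $C$ terms $\pm\sum_i\mathsf a_i\,\mathsf p_i\,g_i$. Here $\mathsf a$ is a coordinate of $a$, $\mathsf p$ is an entry of $\psi$, and

$$g_i=\sum_{\vec e=(i,j)}c_e\,\mathsf w_e(\mathsf b_j-\mathsf b_i)$$

for an entry $\mathsf w$ of $W$ and a coordinate $\mathsf b$ of $b$. By (22), such a term has expected squared norm at most $C\,g^\top(\Gamma\circ\Gamma)g$, where $\circ$ is the entrywise product.

To bound this, let $\Phi$ and $\Phi'$ be independent centered Gaussian vectors with covariance $\Gamma$, and let $v=\Gamma g$. Then

$$g^\top(\Gamma\circ\Gamma)g=\mathbb E\Big(\sum_ec_e\,\nabla_ev\ \big(\Phi_i\nabla_e\Phi'+\Phi'_j\nabla_e\Phi\big)\Big)^2\le4\rho\,\mathcal E(v)=4\rho\,g^\top\Gamma g.$$

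The inequality follows by conditioning each of the two parts on its undifferentiated factor, because $(\sqrt{c_e}\,\nabla_e\Phi)_e$ has covariance at most $I$. Finally, the definition of $\mathbb W$ and (20) give

$$g^\top\Gamma g=\sup_{\mathcal E(u)\le1,\ u_z=0}(u^\top g)^2\le\|\mathbb W\|_{\rm op}^2\,\mathcal E(b).$$

This proves (23). In particular, $\|\dot{\mathbb W}\|_{\rm op}\le C\sqrt\rho\,\|\zeta\|$.

*Step 3: a good point exists with high probability.* Define $s(\xi)=s(\xi,U)$ if a good $U$ exists, and $s(\xi)=s_0$ otherwise. By Step 1 and compactness of $\mathrm{SO}(n)^V$, this function is continuous. By Step 2, it is $C\sqrt\rho$-Lipschitz on the whole space. Let $\chi(\xi)$ equal 1 when $s\le s_0/2$ and 0 when $s\ge3s_0/4$, and let it be affine in $s$ in between.

Conjugating all $N_e$ by one orthogonal matrix preserves their law and preserves $s$. It conjugates each $W_e$ and each $U_i$. A skew-symmetric matrix that commutes with all orthogonal matrices is zero. Hence $\chi\mathbb W$ and $\chi\,\mathrm{skew}(U_i)$, extended by zero, have mean zero. The same holds when they are evaluated at $t\xi$, for any $t\in[0,1]$.

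By Step 2, inequality (19) applies with $v=C\rho$ to $\chi\mathbb W$, to the entries of $\chi\,\mathrm{skew}(U_i)$, and to the entries of $\sigma_eN_e$. An orthogonal matrix with $\|U_i-I\|\le s_0$ satisfies $\|U_i-I\|\le2\|\mathrm{skew}(U_i)\|$. A union bound therefore gives, uniformly in $t$,

$$\mathbb P\big(s_0/4\le s(t\xi)\le s_0/2\big)\le C|E|\,e^{-c/\rho}<\tfrac12.$$

If $\mathbb E\,s(t\xi)$ were equal to $3s_0/8$ for some $t$, then (19) applied to $s$ would make this probability larger than $1/2$. But $\mathbb E\,s(t\xi)$ is continuous in $t$ and vanishes at $t=0$. So $\mathbb E\,s(\xi)<3s_0/8$, and (19) gives

$$\mathbb P(s>s_0/2)\le2e^{-c/\rho}.$$

*Step 4: the risk.* The gradient of $\chi$ vanishes almost everywhere on $\{s\le s_0/2\}$. By the Gaussian Poincaré inequality and (22),

$$\mathbb E\|\chi\,\mathrm{skew}(U_i)\|^2\le C\,\Omega_{iz}+C\rho\,\mathbb P(s>s_0/2).$$

On $\{s\le s_0/2\}$, the estimator is $U$, and $\mathrm{dist}(U_i,I)\le C\|\chi\,\mathrm{skew}(U_i)\|$. On the complement, the loss is bounded by a constant. The proposition follows. ■
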